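# Recovering Latent Graph Geometry from One Vertex of a Fixed-Point Schrödinger-Type Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary Schrödinger-type layer maps a signal $f$ to the solution of $\Delta\psi+|\psi|^{p-1}\psi=f$ on a latent weighted graph. Existing recovery guarantees for such layers assume that the graph is identifiable. We prove identifiability when only one vertex is accessible, so that the data are a single real function of one real variable. For every irrational $p>1$, two graphs have the same response if and only if colour refinement reduces them to the same weighted quotient. For graphs of bounded size, this classification holds for all but finitely many $p$. For the cubic activation, generic weights on any connected graph are determined, together with the graph, among all graphs of all sizes. Exceptional exponents exist: the classification fails at $p=2$, and at $p=3$ if signed weights are allowed. As consequences, $S+1$ scalar measurements identify a generic graph among those with at most $S$ edges, and least squares on noisy single-vertex data recovers the edge set, the path metric and the homology.

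## 1 Introduction

Pasechnyuk-Vilensky and Takáč [1] proposed neural layers whose activation is a stationary state of a nonlinear Schrödinger-type equation on a learned graph. Their aim is to read latent geometry and topology from that graph. Their recovery theorems assume identifiability, strong convexity of the loss, and separation between true and spurious edges. These assumptions leave a basic question open: does the input–output map of the layer determine its graph? For a linear layer with hidden vertices it does not. With $k$ accessible vertices the data form a $k\times k$ matrix, however large the graph is.

We show that the nonlinearity changes the answer, even for $k=1$. We inject a signal at one vertex and record the stationary value at the same vertex. The number of hidden vertices, their adjacency and their weights are all unknown. There is one evident obstruction: vertices that colour refinement cannot separate carry equal values and can be merged. For irrational exponents we prove that this is the only obstruction. For the cubic exponent the response is an algebraic function, and we recover a generic graph from its branches at infinity.

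**Contributions.**

1. We classify all connected weighted graphs by their single-vertex response for every irrational exponent. When the number of vertices is bounded, the classification holds for all but finitely many exponents (Theorem 2). It rests on an algebraic independence theorem for the stationary state (Theorem 1).
2. For the cubic activation, we give an explicit non-degeneracy condition under which a graph is determined among all competitors (Theorem 3). The condition holds for generic weights on every connected support (Theorem 4).
3. We construct continuous families of indistinguishable graphs at $p=2$ and, with signed weights, at $p=3$ (Proposition 3).
4. We derive finite-measurement, stability and finite-sample recovery guarantees (Theorems 5 and 6), with no convexity or gradient-separation hypothesis.

**Relation to prior work.** Linear resistor networks are recoverable under combinatorial conditions such as critical circular planarity, and their topology only up to electrical transformations [2, 3]. Rank criteria and invisible directions for general graphs are studied in [4, 5]. Johnson [6] recovers nonlinear conductances on known critical circular planar graphs. Blåsten, Isozaki, Lassas and Lu [7] recover an unknown graph from full boundary spectral data, under a condition that forces boundary distances to distinguish all interior vertices. That nonlinearity can help in inverse problems is well established for partial differential equations [8, 9].

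Reducing neural-network identifiability to linear independence of neurons goes back to Sussmann [10]. See [11] for sigmoidal and [12, 13] for polynomial feed-forward networks, and [14, 15] for networks observed through their dynamics. Fefferman [16] reconstructed feed-forward networks by analytic continuation. In our setting every vertex feeds back on every other, and there are no time-dependent data.

The first step in the proof of Theorem 1 is Ax's argument with logarithmic differentials [17]. The dimension count in Theorem 5 follows Sontag [18]. To our knowledge, recovery of graphs of arbitrary topology from the stationary response of one vertex is new.

## 2 Stationary Graph Layers and Standing Assumptions

A *graph* $G=(V,o,w,m)$ consists of a finite set $V$, a root $o\in V$, symmetric weights $w_{ij}\ge0$ with connected loopless support $E$, and masses $m_i>0$. Isomorphisms preserve the root, weights and masses. The main case is $m\equiv1$; other masses arise when vertices are merged.

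Vertices other than $o$ are *hidden*. We write $d(i)$ for the hop distance from $o$ to $i$, and call $V_d=\{i:d(i)=d\}$ the $d$-th *shell*. Let $(\Delta u)_i=\sum_jw_{ij}(u_i-u_j)$. Products and powers of vectors are coordinatewise.

Fix $p>1$. For $t>0$ consider

$$\Delta\psi+m|\psi|^{p-1}\psi=t\,e_o. \tag{1}$$

For $p=3$ and $m\equiv1$, this is the injected stationary layer of [1, Appendix D] with zero potential and a point source. We use the injected form because the uninjected flow of [1] is phase invariant, and so has no isolated nonzero equilibrium.

**Proposition 1 (Stationary state).** *Equation (1) has a unique solution $u(t)\in\mathbb C^V$. It is positive, and real-analytic in $t$ and in the weights on a fixed support. The map $t\mapsto u_o(t)$ is an increasing bijection of $(0,\infty)$, and $u_i<u_o$ for hidden $i$. Moreover $u_i/u_o\to1$ as $t\to0$, and $t/u_o^p\to m_o$ as $t\to\infty$.*

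**Definition 1 (Response).** The *response* of $G$ is $R_G(t)=u_o(t)$. By analyticity, it is determined by its restriction to any open interval.

**Definition 2 (Core).** A partition of $V$ is *equitable* if $\{o\}$ is a class and, for all distinct classes $I,J$, the number $m_i^{-1}\sum_{j\in J}w_{ij}$ is the same for every $i\in I$. The quotient graph has masses $m_I=\sum_{i\in I}m_i$ and weights $w_{IJ}=\sum_{i\in I,j\in J}w_{ij}$. The *core* $G^\flat$ is the quotient by the coarsest equitable partition. A graph is *reduced* if its only equitable partition consists of singletons.

This is the rooted, weighted form of the almost equitable partitions of [19]. The coarsest one is found by colour refinement, which splits classes until the condition holds.

**Proposition 2 (Merging is invisible).** *The core exists and is reduced. The state of $G$ is the lift of the state of any equitable quotient, so $R_G=R_{G^\flat}$. A graph is reduced whenever, in each shell $V_d$ with $d\geq 1$, the numbers $m_j^{-1}\sum_{i\in V_{d-1}}w_{ij}$ for $j\in V_d$ are distinct.*

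**Standing assumptions.** Section 6 assumes that the true graph has at most $N$ vertices and satisfies one of the following.

- **A1 (Regular exponent).** The graph is reduced, and $p$ lies outside the finite set $\mathcal E_N$ of Theorem 2.
- **A2 (Cubic activation).** The exponent is $p=3$, and the graph is non-degenerate in the sense of Definition 3.

| Result | Assumptions | Proof location |
|---|---|---|
| Propositions 1, 2 | $p>1$ | Appendix A |
| Theorem 1 | $p$ irrational | Appendix B |
| Theorem 2, Corollary 1 | $p\notin\mathcal E_N$ | Appendix B |
| Theorem 3 | A2 | Appendix C |
| Theorem 4 | $p=3$ | Appendix C |
| Proposition 3 | $p=2$ or $p=3$ | Appendix D |
| Theorems 5, 6, Corollary 2 | A1 or A2 | Appendix E |

## 3 Classification of Graphs by Their Response

Let $H$ be the hidden block of $\operatorname{diag}(m)^{-1}\Delta$, which is invertible. Put $x=u_o$ and $s=x^{p-1}$, and write the hidden part of the state as $xY$. The hidden equations in (1) become

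$$H(\mathbf 1-Y)=sY^p,\qquad Y(0)=\mathbf 1. \tag{2}$$

For any invertible matrix $H$, equation (2) defines a unique holomorphic germ $Y(s)$ at $s=0$.

**Theorem 1 (Algebraic independence).** *Let $p$ be irrational and $H\in GL_n(\mathbb R)$. Then the distinct functions among $Y_1,\dots,Y_n$ are algebraically independent over $\mathbb C$.*

**Theorem 2 (Classification).** *For every $N$ there is a finite set $\mathcal E_N$ of rational numbers with the following property. If $p>1$ and $p\notin\mathcal E_N$, then any two graphs with at most $N$ vertices satisfy*

$$R_G=R_{G'}\iff G^\flat\cong G'^\flat .$$

*In particular, for irrational $p>1$ this equivalence holds for all graphs.*

For each $N$, the theorem covers every sufficiently large integer exponent. It places no genericity condition on the weights, so it applies to unweighted graphs.

**Corollary 1 (Exact identification).** *Let $p\notin\mathcal E_N$. Among unit-mass graphs with at most $N$ vertices, every reduced graph is determined by its response. Among rooted trees with at most $N$ vertices and unit weights and masses, every tree is determined by its response.*

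## 4 Rigidity of the Cubic Layer

Let $p=3$. For large $t$ one has $u_i\sim c_i\,t^{3^{-d(i)-1}}$, where $c$ is the positive solution of the triangular system

$$m_oc_o^3=1,\qquad m_jc_j^3=\sum_{i\in V_{d(j)-1}}w_{ij}c_i\quad(j\ne o). \tag{3}$$

The complex stationary states form the curve

$$\mathcal C=\{u\in\mathbb C^V:\ m_iu_i^3+(\Delta u)_i=0\ \text{ for all } i\neq o\}.$$

**Definition 3 (Non-degeneracy).** A graph is *non-degenerate* if both of the following hold.

- **N1.** No complex solution of (3) has a zero coordinate.
- **N2.** The Jacobian of the equations defining $\mathcal C$ has rank $|V|-1$ at every point of $\mathcal C$.

**Theorem 3 (Cubic rigidity).** *Let $p=3$ and let $G$ be non-degenerate. Then $G$ is reduced, and every graph $G'$ satisfies*

$$R_{G'}=R_G\iff G'^\flat\cong G.$$

*If both graphs have unit masses, then $R_{G'}=R_G$ implies $G'\cong G$.*

The competitor $G'$ may be degenerate and may have any number of vertices.

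**Theorem 4 (Genericity on every support).** *Fix a connected support, a root and masses. The degenerate weight vectors lie in a proper algebraic subset of $\mathbb R^E$.*

Thus, on every connected graph and for almost every choice of weights, one vertex of the cubic layer determines the number of vertices, every edge and every weight.

## 5 Exceptional Exponents

A *signed graph* has real weights of either sign, subject to the hidden block of $\Delta$ being positive definite. Theorem 2 remains true for signed graphs (Appendix D).

**Proposition 3 (Failure at small integer exponents).**

1. *For $p=2$, there is a continuum of pairwise non-isomorphic reduced graphs on five vertices with the same response.*
2. *For $p=3$, there is a continuum of pairwise non-isomorphic reduced signed graphs on six vertices with the same response.*

The exceptional set in Theorem 2 therefore cannot be removed. The second example also shows that the conclusion of Theorem 1 is false at $p=3$, which is why the cubic layer needs a separate argument.

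## 6 Statistical Consequences

Fix $N$, $S$ and $\vartheta\in(0,1)$. Let $\mathcal M$ be the class of unit-mass graphs with at most $N$ vertices and at most $S$ edges, whose edge weights lie in $[\vartheta,1/\vartheta]$. Let $G\in\mathcal M$ satisfy **A1** or **A2**.

**Theorem 5 (Finitely many probes).** *For Lebesgue-almost every $(t_0,\dots,t_S)\in(0,\infty)^{S+1}$, the values $R_G(t_0),\dots,R_G(t_S)$ determine $G$ within $\mathcal M$ up to isomorphism.*

By invariance of domain, fewer than $S$ probes cannot separate an open set of weightings of a support with $S$ edges.

Now fix a compact interval $I\subset(0,\infty)$ of positive length. Let $\|\cdot\|_I$ be the $L^2$ norm for the uniform distribution on $I$.

**Theorem 6 (Stability and support identification).** *There are constants $\rho,C>0$ with the following properties.*

1. *Let $G'\in\mathcal M$ and $\|R_{G'}-R_G\|_I\le\rho$. After a root-preserving relabelling, $G'$ has the same vertices and edges as $G$, and $\|w'-w\|_2\le C\|R_{G'}-R_G\|_I$.*
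2. *Suppose we observe $M\geq2$ i.i.d. pairs $(t_k,R_G(t_k)+\xi_k)$, where $t_k$ is uniform on $I$, $\xi_k$ is bounded, and $\mathbb E[\xi_k\mid t_k]=0$. Let $\widehat G$ minimize the empirical squared error over $\mathcal M$. Let $\delta\in(0,1)$ and $M\ge C\log(M/\delta)$. Then, with probability at least $1-\delta$, a relabelling of $\widehat G$ has the same vertices and edges as $G$, and*
$$\|\widehat w-w\|_2\le C\sqrt{\log(M/\delta)/M}.$$

*The constants depend on $G$, $p$, $\mathcal M$, $I$ and the noise bound.*

**Corollary 2 (Metric and homology recovery).** *Equip each graph with the path metric for the edge lengths $1/w_e$. On the event in Theorem 6, the clique complexes of $\widehat G$ and $G$ are isomorphic. For every compact metric space $\mathcal X$,*

$$d_{\rm GH}(\widehat G,\mathcal X)\le d_{\rm GH}(G,\mathcal X)+CN\vartheta^{-2}\sqrt{\log(M/\delta)/M}.$$

So if $G$ approximates a latent manifold in metric and in homology, then $\widehat G$ does too.

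## 7 Discussion

Under **A1** or **A2**, the latent graph is an invariant of the function that the layer computes, and one accessible vertex suffices to determine it. The population loss also grows quadratically around the true weights and is bounded away from its minimum on every wrong support.

Three questions remain open here. We do not know whether Theorem 2 holds at $p=3$ for *all* positive weights: we prove the generic case and disprove the signed case. The constants in Theorem 6 come from compactness and may deteriorate quickly with the size of the graph. Finally, the estimator is a global minimizer, and we give no efficient algorithm for computing it.

## Appendix overview

Appendix A reduces identification to a linear independence statement. Appendices B and C establish that statement, independently of each other, for regular exponents and for the cubic layer. Appendix D contains the counterexamples, and Appendix E the statistical arguments.

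## A Proofs for Section 2: stationary states and cores

**Proof traceability.** We prove Propositions 1 and 2, and a matching lemma used for Theorems 2 and 3.

### Proof of Proposition 1

The solutions of (1) are the critical points of the strictly convex coercive function

$$\tfrac12\sum_{\{i,j\}}w_{ij}|\psi_i-\psi_j|^2+\tfrac1{p+1}\sum_im_i|\psi_i|^{p+1}-t\operatorname{Re}\psi_o .$$

Hence there is exactly one solution $u$. Replacing $\psi$ by $|\psi|$ does not increase this function, so $u\ge0$. If $u_i=0$, equation (1) shows that $i\neq o$ and that all neighbours of $i$ vanish. By connectedness this is impossible.

The Jacobian $J=\Delta+p\operatorname{diag}(mu^{p-1})$ is positive definite. This gives analyticity, and also $\partial_tu_o=e_o^\top J^{-1}e_o>0$. At a maximum point $i$ of $u$ we have $(\Delta u)_i\ge0$, which forces $i=o$.

Summing (1) gives $t=\sum_im_iu_i^p$. Thus $u_o^p$ is comparable to $t$, and $u_o$ is a bijection. Since $(\Delta u)_o=O(u_o)$, the root equation gives $t/u_o^p\to m_o$ as $t\to\infty$.

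For small $x>0$, the positive vector $(x,xY(x^{p-1}))$ obtained from (2) solves (1) for some $t>0$. By uniqueness it is the stationary state. Hence $u_i/u_o\to1$ as $t\to0$. ∎

### Proof of Proposition 2

A partition having $\{o\}$ as a class is equitable exactly when its space of class-constant functions is invariant under $\operatorname{diag}(m)^{-1}\Delta$. The restriction to that space is the corresponding operator of the quotient.

Intersecting all these spaces gives the coarsest equitable partition. An equitable partition of the core pulls back to one of $G$, so the core is reduced. The lift of the state of a quotient solves (1), and therefore equals $u$.

By induction on $d$, each shell is a union of classes of any equitable partition. Vertices $j$ in the same class thus lie in the same shell $V_d$ and have the same value of $m_j^{-1}\sum_{i\in V_{d-1}}w_{ij}$. This proves the last assertion. ∎

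**Lemma 1 (Matching).** *Suppose that $R_G=R_{G'}$, and that the distinct functions among the coordinates of the two states $u,u'$ are linearly independent. Then $G^\flat\cong G'^\flat$.*

*Proof.* Passing to cores does not change the set of coordinate functions, so assume that both graphs are reduced.

Partition $V$ by equality of the functions $u_i$. The root forms a singleton class. If $u_i=u_k$ for hidden $i,k$, then $m_i^{-1}(\Delta u)_i=m_k^{-1}(\Delta u)_k$. Comparing coefficients shows that the partition is equitable. Hence the $u_i$ are pairwise distinct, and likewise the $u'_j$.

Call $i\in V$ *matched* if some $i'\in V'$ has $u'_{i'}=u_i$ and $m'_{i'}=m_i$. The root is matched to the root, by Proposition 1.

If $i$ is matched, then (1) gives $(\Delta u)_i=(\Delta'u')_{i'}$. Comparing coefficients yields a bijection $j\mapsto j'$ from the neighbours of $i$ to those of $i'$, with $u_j=u'_{j'}$ and $w_{ij}=w'_{i'j'}$. For a hidden neighbour $j$, equation (1) also gives

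$$(\Delta u)_j/m_j=(\Delta'u')_{j'}/m'_{j'}.$$

The coefficient of $u_i$ in this identity shows that $m_j=m'_{j'}$. So $j$ is matched. Since both graphs are connected, $i\mapsto i'$ is an isomorphism. ∎

## B Proofs for Section 3: algebraic independence and classification

**Proof traceability.** We prove Theorems 1 and 2 and Corollary 1. For $a\in\mathbb Z^n$ we write $Y^a=\prod_iY_i^{a_i}$.

### Proof of Theorem 1

Put $z=H(\mathbf 1-Y)=sY^p$. Let $K=\mathbb C(Y)=\mathbb C(z)$, a field of meromorphic germs, and let $r$ be its transcendence degree over $\mathbb C$. The space of differentials $\Omega_{K/\mathbb C}$ has dimension $r$ over $K$.

*Step 1: relations among logarithmic forms have constant coefficients.* Define

$$\omega_i=\frac{dz_i}{z_i}-p\,\frac{dY_i}{Y_i}\in\Omega_{K/\mathbb C},\qquad B=I+p\operatorname{diag}(z/Y)H^{-1}.$$

Then $z_i\omega_i=(B\,dz)_i$. The matrix $B$ equals $I$ at $s=0$, so it is invertible over $K$. Hence the $\omega_i$ span $\Omega_{K/\mathbb C}$.

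Let $\partial=s\,d/ds$. Differentiating $z=sY^p$ gives $B\,\partial z=z$. Thus $\partial$ preserves $K$, and $\omega_i(\partial)=1$.

The Lie derivative $\mathcal L(f\,dg)=\partial f\,dg+f\,d(\partial g)$ satisfies $\mathcal L(df/f)=d(\partial f/f)$. Therefore $\mathcal L\omega_i=d1=0$. It follows that the $(n-r)$-dimensional space

$$\Big\{a\in K^n:\sum_ia_i\omega_i=0\Big\}$$

is stable under $\partial$. Take its reduced echelon basis. The derivative of a basis vector lies in the space and vanishes at all pivots, so it is zero. The basis therefore has entries in $\mathbb C$.

Thus $\mathcal N=\{a\in\mathbb C^n:\sum a_i\omega_i=0\}$ has dimension $n-r$. Its annihilator $\Gamma\subset\mathbb C^n$ has dimension $r$. Evaluating a relation on $\partial$ gives $\sum a_i=0$, so $\mathbf 1\in\Gamma$.

*Step 2: $\Gamma$ is the Lie algebra of an algebraic torus.* Let $Z\subset\mathbb C^n$ be the Zariski closure of the arc $z(s)$. It is irreducible of dimension $r$. The map

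$$g(\zeta)=\zeta\,(\mathbf 1-H^{-1}\zeta)^{-p}$$

sends a neighbourhood of $0$ biholomorphically onto a polydisc $D$ centred at $0$. It satisfies $g(z(s))=s\mathbf 1$.

Choose a small $s_0\ne0$ such that $z(s_0)$ is a smooth point of $Z$. Near this point, $\sum a_i\,d\log g_i$ vanishes on $Z$ for each $a\in\mathcal N$. So $g$ maps the germ of $Z$ at $z(s_0)$ into the germ $\{s_0e^\gamma:\gamma\in\Gamma\text{ small}\}$. Both are smooth of dimension $r$, so it maps the first onto the second.

Let $P$ be a polynomial vanishing on $Z$. Expand $F=P\circ g^{-1}=\sum_lF_l$ on $D$ into homogeneous polynomials. Since $\mathbf 1\in\Gamma$, we have

$$\sum_ls^lF_l(e^\gamma)=0$$

for $s$ near $s_0$ and small $\gamma\in\Gamma$. Each $F_l(e^\gamma)$ therefore vanishes for small $\gamma\in\Gamma$, and by analyticity for all $\gamma\in\Gamma$.

Let $T$ be the Zariski closure of the connected group $\exp\Gamma$ in $(\mathbb C^*)^n$. It is a subtorus containing the nonzero scalar vectors. Every $F_l$ vanishes on $T$. Since $P$ was arbitrary, $g^{-1}(T\cap D)\subset Z$. As $T\cap D$ is nonempty, $\dim T\le r$.

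On the other hand $\Gamma\subset\operatorname{Lie}T$, so $\Gamma=\operatorname{Lie}T$. Consequently $\dim T=r$, and

$$T=\{\zeta\in(\mathbb C^*)^n:\zeta^a=1\text{ for all }a\in\Lambda\},\qquad\Lambda=\mathcal N\cap\mathbb Z^n .$$

*Step 3: the $Y_i$ are characters of $T$.* Let $a\in\Lambda$ and $f=Y^a$. Since $\sum a_i=0$, we have $z^a=f^p$. The relation $\sum a_i\omega_i=0$ says that $d(z^a)$ and $df$ are linearly dependent in $\Omega_{K/\mathbb C}$. Hence $f$ and $f^p$ are algebraically dependent.

Because $p$ is irrational, the functions $\xi^{k+lp}$ with integers $k,l\geq0$ are linearly independent near $\xi=1$. So $f$ must be constant, and $Y^a=z^a=1$.

Thus $Y$ takes values in $T$. Its image is Zariski dense there, because $\dim T=r$. We may therefore identify $K$ with $\mathbb C(T)$, and the $Y_i$ with the coordinate characters. None of these is trivial, since $T$ contains the scalars. By independence of characters, the function $1$ and the distinct $Y_i$ are linearly independent.

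*Step 4: there are no further multiplicative relations.* Let $W$ be the space of vectors whose $i$-th and $j$-th entries agree whenever $Y_i=Y_j$. By Step 3, the values of $\mathbf 1-Y(s)$ span $W$. By (2), $H$ maps them into $W$. Hence $H$ restricts to an invertible map of $W$.

Replace $H$ by this restriction, written in the basis of class indicators. We may then assume that the $Y_i$ are pairwise distinct, and it remains to show that $\Lambda=0$.

Let $U$ be the set of indices $j$ such that $a_j\ne0$ for some $a\in\Lambda$. Adjoin an indeterminate $x$, and put

$$y=xY,\qquad v=xz=H(x\mathbf 1-y).$$

Since $T$ is stable under scalars, $(x,y)$ is a generic point of $\mathbb C^*\times T$. Also $v^a=1$ for all $a\in\Lambda$.

Let $\xi$ be either $x$ or a coordinate $y_i$ with $i\notin U$. Then $\xi$ is transcendental over the field $L$ generated by the other coordinates of $(x,y)$. Write $v_k=\lambda_k\xi+f_k$, with $\lambda_k\in\mathbb R$ and $f_k\in L$.

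Suppose $\lambda_j\ne0$. Then $v_j$ is prime in $L[\xi]$. It divides $v_k$ only if $v_k=(\lambda_k/\lambda_j)v_j$. In that case $(Y_k/Y_j)^p$ is constant, so $Y_k=Y_j$ and $k=j$. Unique factorization in $v^a=1$ now gives $a_j=0$ for all $a\in\Lambda$. Hence $j\notin U$.

For $j\in U$ we have thus shown that $(H\mathbf 1)_j=0$, and that $H_{ji}=0$ for all $i\notin U$. If $U$ were nonempty, $H$ would be block triangular with $H_{UU}\mathbf 1=0$, contradicting invertibility. Therefore $\Lambda=0$ and $r=n$. ∎

### Proof of Theorem 2

Define $\mathcal E_N$ to be the set of $p>1$ with the following property: for some $n\le2N$ and $H\in GL_n(\mathbb R)$, a nonzero real polynomial of degree at most two vanishes identically on a tuple of pairwise distinct coordinates of $Y$. By Theorem 1, $\mathcal E_N\subset\mathbb Q$.

The equation $Y=\mathbf 1-sH^{-1}Y^p$ shows that each Taylor coefficient of $Y$ is a polynomial in $p$ and the entries of $H^{-1}$. For $P$ of degree at most two, the identity $P(Y)\equiv0$ is therefore a system of polynomial equations in $(p,H^{-1},P)$. By Hilbert's basis theorem, finitely many of them suffice. The same applies to each identity $Y_i\equiv Y_j$.

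By the Tarski–Seidenberg theorem, $\mathcal E_N$ is a finite union of points and intervals. It contains no irrational number, so it is finite.

Let $p\notin\mathcal E_N$ and $R_G=R_{G'}$. Both states are then functions of the same variable $x=u_o=u'_{o'}$. For small $x$, their hidden coordinates together form $xY(x^{p-1})$, where $Y$ solves (2) for $H\oplus H'$. By the definition of $\mathcal E_N$, the hypothesis of Lemma 1 holds. Hence $G^\flat\cong G'^\flat$. The converse is Proposition 2. ∎

### Proof of Corollary 1

If a unit-mass graph has a unit-mass core, then all its classes are singletons, and it equals its core. This proves the first claim.

In a tree with unit weights and masses, each vertex of a class $I\subset V_d$ has exactly $w_{IJ}/m_I$ children in each class $J\subset V_{d+1}$. The core therefore determines the tree recursively. ∎

## C Proofs for Section 4: the cubic curve at infinity

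**Proof traceability.** Lemmas 2–4 describe the branches of the cubic equation at infinity. We then prove Theorems 3 and 4.

Let $\mathbb K$ be the algebraically closed field of complex Puiseux series in $1/t$. Write $\deg$ for the leading exponent of $t$, with $\deg0=-\infty$. Put $\epsilon_d=3^{-d-1}$.

A *sheet* is a solution $\tilde u\in\mathbb K^V$ of

$$m\tilde u^3+\Delta\tilde u=te_o. \tag{4}$$

The state $u(t)$ is semialgebraic, so its expansion at $+\infty$ is a sheet. We call it the *physical sheet* and again denote it by $u$. By analyticity, a polynomial identity holds between physical sheets exactly when it holds between the corresponding functions on $(0,\infty)$.

**Lemma 2 (Leading terms).** *Every sheet satisfies $\deg\tilde u_i\le\epsilon_{d(i)}$. The coefficients $\tilde c_i$ of $t^{\epsilon_{d(i)}}$ in $\tilde u_i$ solve (3). This also holds for complex weights on $E$.*

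*Proof.* Let $M_d=\max_{d(i)\ge d}\deg\tilde u_i$. Apply (4) at a vertex attaining this maximum. We obtain $3M_0\le\max(1,M_0)$, and $3M_d\le M_{d-1}$ for $d\geq 1$. Hence $M_d\le\epsilon_d$. The coefficient of $t^{3\epsilon_{d(i)}}$ in the $i$-th equation is the corresponding equation of (3). ∎

We call $\tilde c$ the *leading vector* of the sheet. The physical leading vector $c$ is the unique real solution of (3), and it is positive. The next lemma uses positivity of the weights, but not non-degeneracy.

**Lemma 3 (The root detects every other sheet).** *If $\tilde c=c$, then $\tilde u=u$. Otherwise, let $V_d$ be the first shell on which $\tilde c\neq c$. Then*

$$\deg(u_o-\tilde u_o)=4\epsilon_d-1 .$$

*Proof.* The difference $\delta=u-\tilde u$ satisfies

$$\Big(m_i(u_i^2+u_i\tilde u_i+\tilde u_i^2)+\sum_jw_{ij}\Big)\delta_i=\sum_jw_{ij}\delta_j. \tag{5}$$

When $\tilde c_i=c_i$, the bracket has leading term $3m_ic_i^2t^{2\epsilon_{d(i)}}$. If this holds for all $i$ and $\delta\neq0$, then (5) fails at a vertex maximizing $\deg\delta_i$. This proves the first claim.

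For the second, let $D_k=\max_{i\in V_k}\deg\delta_i$ and $D_{-1}=-\infty$. Then $D_d=\epsilon_d$. For $k<d$, equation (5) gives

$$D_k+2\epsilon_k\le\max(D_{k-1},D_k,D_{k+1}).$$

Induction from $k=0$ yields $D_k\le D_{k+1}-2\epsilon_k$. Define $\eta_d=\epsilon_d$ and $\eta_k=\eta_{k+1}-2\epsilon_k$, so that $D_k\le\eta_k$.

For $d(i)\le d$, let $\kappa_i$ be the coefficient of $t^{\eta_{d(i)}}$ in $\delta_i$. For $i\in V_k$ with $k<d$, the coefficient of $t^{\eta_{k+1}}$ in (5) gives

$$3m_ic_i^2\kappa_i=\sum_{j\in V_{k+1}}w_{ij}\kappa_j. \tag{6}$$

On $V_d$ we have $\tilde c_j^3=c_j^3$ by (3). Thus the numbers $\kappa_j=c_j-\tilde c_j$ have nonnegative real parts, and at least one has positive real part. Every hidden vertex has a neighbour in the preceding shell, so (6) carries this property back to the root. Hence $\kappa_o\ne0$, and

$$\deg\delta_o=\eta_0=\epsilon_d-2\sum_{k<d}\epsilon_k=4\epsilon_d-1.\qquad∎$$

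Let $\mathcal A$ be the quotient of the polynomial ring in $t$ and the variables $u_i$ by the equations (4). Eliminating $t$ identifies it with the ring defined by the equations of $\mathcal C$. Each sheet defines a homomorphism $\mathcal A\to\mathbb K$.

The ring $\mathcal A$ is spanned by the *standard monomials* $t^ku^\alpha$ with $\alpha\in\{0,1,2\}^V$. In particular it is finite over $\mathbb C[t]$. Give $t^ku^\alpha$ the *order* $k+\sum_i\alpha_i\epsilon_{d(i)}$.

**Lemma 4 (Order equals growth).** *Assume N1.*

1. *Every solution of (3) is the leading vector of a sheet.*
2. *Fix a solution of (3) on $V_0\cup\dots\cup V_d$. The monomials in the deeper variables with all exponents at most two form a basis of the functions on the set of its extensions. This includes the case $d=-1$, where nothing is fixed.*
3. *For a nontrivial linear combination of standard monomials, the maximum of its degrees over all sheets equals the largest order that occurs in it.*

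*Proof.* Substitute $u_i=t^{\epsilon_{d(i)}}c_i$ in (4), and divide the $i$-th equation by $t^{3\epsilon_{d(i)}}$. The result is (3), perturbed by negative powers of $t$. By N1, the triangular Jacobian of (3) is invertible at every solution. The implicit function theorem, in a fractional power of $1/t$, proves part 1.

If there are $l$ deeper vertices, then N1 gives exactly $3^l$ extensions. Every function on this finite set is polynomial. Using (3), every polynomial reduces to a combination of the $3^l$ stated monomials. This proves part 2.

Let $\lambda$ be the largest order in a combination $\sum f_{k\alpha}t^ku^\alpha$. Its degree on every sheet is at most $\lambda$. The coefficient of $t^\lambda$ is $\sum f_{k\alpha}\tilde c^{\,\alpha}$, summed over the terms of order $\lambda$. Each $\alpha$ occurs at most once in this sum. By parts 1 and 2, the sum is nonzero on some sheet. ∎

### Proof of Theorem 3

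*Step 1: $\mathcal A$ is an integrally closed domain.* By Lemma 4(3), the standard monomials form a basis of $\mathcal A$, and an element of degree at most zero on every sheet is constant. An idempotent takes the value $0$ or $1$ on each sheet, so it is constant.

By N2, $\mathcal A$ is smooth of dimension one, and hence is a finite product of Dedekind domains. Having no nontrivial idempotent, it is a single Dedekind domain.

The physical sheet embeds $\mathcal A$ in $\mathbb K$. Indeed, its kernel is a prime ideal meeting $\mathbb C[t]$ trivially, and $\mathcal A$ is a domain integral over $\mathbb C[t]$. In particular,

$$\text{the functions }u(t)^\alpha,\ \alpha\in\{0,1,2\}^V,\text{ are linearly independent.} \tag{7}$$

The $u_i$ are therefore distinct, and $G$ is reduced by Proposition 2.

*Step 2: the coordinates of a competitor lie in $\mathcal A$.* Suppose that $R_{G'}=R_G=R$. Any embedding of $\mathbb C(t,u')$ into $\mathbb K$ over $\mathbb C(t,R)$ produces a sheet of $G'$ with root coordinate $R$. By Lemma 3 this sheet is $u'$. A finite extension in characteristic zero with only one embedding is trivial. The same argument applies to $G$, so

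$$\mathbb C(t,u')=\mathbb C(t,R)=\mathbb C(t,u)=\operatorname{Frac}\mathcal A .$$

Each $u'_j$ is integral over $\mathbb C[t]$. By Step 1 it lies in $\mathcal A$.

Every sheet of $G$ is a homomorphism $\sigma:\mathcal A\to\mathbb K$, and so gives a sheet $\sigma u'$ of $G'$. Denote the two leading vectors by $\tilde c$ and $\tilde c'$. For every $d$,

$$\tilde c=c\text{ on }V_0\cup\dots\cup V_d\iff\tilde c'=c'\text{ on }V'_0\cup\dots\cup V'_d . \tag{8}$$

Indeed, by Lemma 3 each side is equivalent to $\deg(R-\sigma R)<4\epsilon_d-1$.

*Step 3: each $u'_j$ with $j\in V'_d$ equals some $u_i$ with $i\in V_d$.* We use induction on $d$. The case $d=0$ is the hypothesis.

Let $d\ge1$ and $j\in V'_d$. By Lemmas 2 and 4(3), the standard expansion of $u'_j$ has order at most $\epsilon_d$. Its part of order exactly $\epsilon_d$ has the form

$$\sum_{i\in V_d}a_iu_i+P,$$

where $P$ involves only deeper variables and has no constant term. Hence $\tilde c'_j=\sum a_i\tilde c_i+P(\tilde c)$ on every sheet.

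First consider the sheets with $\tilde c=c$ through shell $d$. By (8), $\tilde c'_j=c'_j$ on all of them, so $P(\tilde c)$ is constant on them. Lemma 4(1) and (2) give $P=0$.

Next consider the sheets with $\tilde c=c$ through shell $d-1$. On $V_d$ we then have $\tilde c_i=\zeta_ic_i$, and all choices of cube roots of unity $\zeta_i$ occur. By (8), and by (3) for $G'$, we have $(\tilde c'_j)^3=(c'_j)^3$. Therefore

$$\Big|\sum_{i\in V_d}a_ic_i\zeta_i\Big|^2=(c'_j)^2>0\qquad\text{for all }\zeta .$$

The characters $\zeta_i\bar\zeta_k$, indexed by ordered pairs $i\ne k$, are distinct and nontrivial. So $a_i\bar a_k=0$ for $i\neq k$. Exactly one coefficient $a=a_i$ is therefore nonzero.

The element $f=u'_j-au_i$ has degree less than $\epsilon_d$ on every sheet. The equations at $j$ and $i$, together with the induction hypothesis, give

$$f\cdot\big(u_j'^2+au'_ju_i+a^2u_i^2\big)=u_j'^3-a^3u_i^3=\ell+h .$$

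Here $\ell$ is a linear combination of the $u_k$ with $k\in V_{d-1}$, and $h$ has degree at most $\epsilon_d$ on every sheet.

On every sheet, the left side has degree less than $3\epsilon_d=\epsilon_{d-1}$. Lemma 4(3) forces $\ell=0$. By N1, the second factor on the left has leading term $3a^2\tilde c_i^2t^{2\epsilon_d}\neq0$. Thus $f$ has degree at most $-\epsilon_d$ on every sheet. Orders are nonnegative, so $f=0$.

Finally $a=1$, because both $u'_j/R$ and $u_i/R$ tend to $1$ as $t\to0$.

*Step 4: conclusion.* By Step 3 and (7), Lemma 1 applies and gives $G'^\flat\cong G$. The converse is Proposition 2. The unit-mass statement follows as in Corollary 1. ∎

### Proof of Theorem 4

We allow complex weights $w\in\mathbb C^E$. By Chevalley's theorem, the conditions considered below define constructible sets. A constructible null set lies in a proper algebraic subset.

*Condition N1.* We claim that for generic $w$, every solution of (3) has nonzero coordinates that are pairwise distinct within each shell.

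Suppose this holds through shell $d-1$, and fix one of the finitely many solutions up to that shell. For $j\in V_d$, the quantity $c_j^3$ is a nonzero linear form in the weights joining $j$ to $V_{d-1}$. Different vertices $j$ involve disjoint sets of weights. So, outside finitely many hyperplanes, these quantities are nonzero and distinct. Induction and Fubini's theorem prove the claim. Let $\mathcal W$ be a nonempty Zariski open set on which it holds.

For $w\in\mathcal W$ and $i\ne j$, we deduce that

$$\{u\in\mathcal C:u_i=u_j\}\ \text{ is finite.} \tag{9}$$

Otherwise this set contains an irreducible curve. Since $\mathcal A$ is finite over $\mathbb C[t]$, the function field of that curve is a finite extension of $\mathbb C(t)$, and it embeds in $\mathbb K$. We obtain a sheet with $\tilde u_i=\tilde u_j$. But Lemma 2 and the claim show that these two series have different leading terms.

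*Condition N2.* Put $J=\Delta+3\operatorname{diag}(mu^2)$, a symmetric matrix. Condition N2 fails exactly when there exist $u\in\mathcal C$ and $\phi\ne0$ with

$$\phi_o=0,\qquad J\phi=0 .$$

Suppose that it fails for a Zariski dense set of weights. By generic smoothness of dominant morphisms, we can choose such $u(w)$ and $\phi(w)$ holomorphically on a polydisc in $\mathcal W$. Let $t(w)$ be the corresponding input.

For an edge $e=\{i,j\}$, put $b_e=e_i-e_j$ and $\partial_e=\partial/\partial w_e$. Differentiating (4) gives

$$J\,\partial_eu+b_e(b_e^\top u)=(\partial_et)\,e_o.$$

Multiplying by $\phi^\top$, we find that $(b_e^\top\phi)(b_e^\top u)=0$ for every edge.

The vector $\phi$ is nonzero and vanishes at the root. By connectedness, some edge $e$ has $b_e^\top\phi\not\equiv0$. For this edge, $b_e^\top u\equiv0$ on the polydisc.

Now vary only $w_e$. The finite set (9) for this edge does not depend on $w_e$, and it contains $u(w)$. Hence $\partial_eu=0$. Differentiating $J\phi=0$ then gives

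$$b_e(b_e^\top\phi)+J\,\partial_e\phi=0.$$

Multiplying by $\phi^\top$ yields $(b_e^\top\phi)^2\equiv0$, a contradiction.

The degenerate weights thus lie in a proper algebraic subset of $\mathbb C^E$. Its real points form a proper algebraic subset of $\mathbb R^E$. ∎

## D Proofs for Section 5: signed graphs and counterexamples

**Proof traceability.** We extend Theorem 2 to signed graphs and prove Proposition 3.

### Signed graphs

The energy in Appendix A remains strictly convex and coercive. The state is therefore unique and real, and for small $t$ it is given by (2). The bound $\sum m_i|u_i|^{p+1}\le tu_o$ gives $u=O(t^{1/p})$. Hence again $t/u_o^p\to m_o$ as $t\to\infty$.

Equitable quotients inherit positive definiteness of the hidden block, and so have connected support. For $p\notin\mathcal E_N$, no $Y_i$ is identically $1$, so no hidden coordinate equals $u_o$. The proofs of Lemma 1 and Theorem 2 now apply unchanged to the states at small $t$.

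### Proof of Proposition 3

Consider a system

$$\mu y^p+Qy=x\beta, \tag{10}$$

where $\mu$ is a positive vector, $Q$ is symmetric positive definite, and $h=Q^{-1}\beta$ is positive. Add a root and set

$$w_{ij}=-Q_{ij}h_ih_j\ \ (i\neq j),\qquad w_{oi}=\beta_ih_i,\qquad m_i=\mu_ih_i^{p+1},\qquad m_o=1.$$

This is the usual ground-state transform. Multiplying the $i$-th equation of (10) by $h_i$ shows that, for a positive solution $y$, the vector $u=(x,y/h)$ solves (1) with $t=x^p+\beta^\top(xh-y)$.

Suppose that $\ell^\top y(x)\equiv0$ for a vector $\ell$ with at least two nonzero entries. Adding a multiple of $\ell\ell^\top$ to $Q$ changes neither $y$ nor $h=\lim_{x\to0}y/x$. It therefore preserves the response while changing the weights. Each isomorphism class occurs for only finitely many such multiples. If the $y_i$ are pairwise non-proportional, all the resulting graphs are reduced. It suffices to exhibit two systems with these properties.

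*Part 1.* Index the hidden vertices by $\{\pm1\}^2$, with coordinate functions $\chi_1,\chi_2$. Take $\mu=\beta=\mathbf 1$. In the basis $(\mathbf 1,\chi_1,\chi_2,\chi_1\chi_2)$, let

$$Q=\begin{pmatrix}3&1&1&0\\1&20&0&-1\\1&0&40&2\\0&-1&2&\theta\end{pmatrix},\qquad33<\theta<47 .$$

This matrix is positive definite by diagonal dominance. In the vertex basis, each off-diagonal entry of $4Q$ differs by at most $10$ from one of $23-\theta$, $-17-\theta$ and $\theta-57$. These entries are therefore negative.

For $y=a\mathbf 1+b\chi_1+c\chi_2$, system (10) reads

$$x=a^2+b^2+c^2+3a+b+c,$$
$$2ab+a+20b=0,\qquad2ac+a+40c=0,\qquad2bc-b+2c=0.$$

The last three equations hold for all $a>0$ when

$$b=-\frac a{2a+20},\qquad c=-\frac a{2a+40}.$$

The resulting $y$ is positive and orthogonal to $\ell=\chi_1\chi_2$, and $x$ ranges over $(0,\infty)$. The vector $h$ is a positive multiple of $\mathbf 1-\chi_1/20-\chi_2/40$, so all weights are positive. The four coordinates of $y$ are distinct, and their ratios tend to $1$ as $a\to\infty$. They are therefore pairwise non-proportional.

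*Part 2.* Name the hidden coordinates $(y_1,y_2,a,b,c)$. Take $\mu=(3,42,15,30,1)$ and $\beta=(1,14,0,0,0)$. Let $Q$ be the matrix of the quadratic form

$$\begin{aligned}&2y_1^2+56y_2^2+6c^2-2c(5y_1+4y_2)+10(a^2-2ab+4b^2)\\&\qquad-10(a+2b)(2y_2-y_1)+\theta(c-a-2b)^2.\end{aligned}$$

On the hyperplane $c=a+2b$, this form equals

$$2y_1^2+(56y_2^2-28cy_2+6c^2)+10(a^2-2ab+4b^2),$$

which is positive definite. Hence $Q$ is positive definite for large $\theta$. On the same hyperplane, (10) becomes

$$3a^3=2y_2-y_1-2a+2b,\qquad3b^3=2y_2-y_1+a-4b, \tag{11}$$
$$c^3=5y_1+4y_2-6c,\qquad x=3y_1^3+2y_1=3y_2^3+4y_2-c. \tag{12}$$

For $b>0$, define $a\in(b,2b)$ by $a^3+a=b^3+2b$. Put

$$D=a^3-b^3=2b-a,\qquad\zeta=b^3/D,\qquad y_1=a(1+3\zeta),\qquad y_2=b(2+3\zeta).$$

Then $2y_2-y_1=4b-a+3b^3$, which gives (11). Next, divide the identity

$$c^3D=16(a+b)b^3-(a+4b)a^3$$

by $D$. This gives $c^3=(15a+12b)\zeta-a-4b$, which is the first equation of (12). Finally,

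$$y_1^3-y_2^3=D\big[(\zeta+1)(1+3\zeta)^3-\zeta(2+3\zeta)^3\big]=D(2\zeta+1)=a^3+b^3 .$$

This is Viète's identity expressing a sum of two cubes as a difference of two cubes [20]. Together with the sum of the equations (11), it shows that the two expressions for $x$ in (12) agree.

We have obtained a positive solution, for all $x>0$, with $c-a-2b\equiv0$. As $b\to0$, its direction tends to $(20,17,14,7,28)$, so $h>0$. As $b\to\infty$, we have $y_1/y_2\to1$, $a/b\to1$, $c/b\to3$ and $y_i/b\to\infty$. Comparing the two limits shows that no two coordinates are proportional. ∎

## E Proofs for Section 6: probes, stability and sample bounds

**Proof traceability.** We prove Theorems 5 and 6 and Corollary 2. Only two properties of $G$ are used.

- **(i)** If $G'\in\mathcal M$ and $R_{G'}=R_G$, then $G'\cong G$.
- **(ii)** The products $u_iu_j$, indexed by unordered pairs with $i=j$ allowed, are linearly independent.

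Under **A1**, property (i) is Corollary 1. Property (ii) follows from the definition of $\mathcal E_N$, since the proof of Lemma 1 shows that the coordinates of $u$ are distinct. Under **A2**, the two properties are Theorem 3 and (7).

### Proof of Theorem 5

Fix one of the finitely many labelled rooted supports $E'$ occurring in $\mathcal M$. Consider the tuples $(w',t_0,\dots,t_S)$ with positive entries such that

$$R_{w'}\not\equiv R_G\qquad\text{and}\qquad R_{w'}(t_k)=R_G(t_k)\ \text{ for all }k.$$

They form a real-analytic subset of an open set, and hence a countable union of analytic submanifolds.

The fibre over each $w'$ is countable, because a nonzero analytic function has isolated zeros. By the constant rank theorem, each of these submanifolds has dimension at most $|E'|\le S$. Its projection to $(t_0,\dots,t_S)$ is therefore null in $\mathbb R^{S+1}$. Outside the union of these null sets, agreement at the probes implies $R_{w'}=R_G$, and (i) applies. ∎

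### Proof of Theorem 6

*Part 1.* With $J$ as in Appendix A, we have $J\,\partial_tu=e_o$ and $J\,\partial_eu=-b_eb_e^\top u$. Since $J$ is symmetric, for $e=\{i,j\}$ this gives

$$\partial_eR_G=-\tfrac12\,\partial_t(u_i-u_j)^2 .$$

Suppose that $\sum_e\alpha_e\partial_eR_G=0$ on $I$. By analyticity it vanishes on $(0,\infty)$. Integrating from $0$ gives $\sum_e\alpha_e(u_i-u_j)^2=0$. By (ii), the coefficient of each mixed product vanishes, so $\alpha=0$.

Thus the $C^1$ map $w'\mapsto R_{w'}\in L^2(I)$ has injective derivative at $w$. The claimed inequality follows for $w'$ near $w$ on the same support.

The labelled parameter space of $\mathcal M$ is a finite disjoint union of compact boxes. By (i), the continuous function $\|R_{G'}-R_G\|_I$ vanishes only at relabellings of $G$. It therefore has a positive lower bound outside small neighbourhoods of those points. Take $\rho$ smaller than this bound.

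*Part 2.* For $G'\in\mathcal M$, consider the excess loss of one sample,

$$X_{G'}=\big(R_{G'}(t)-R_G(t)-\xi\big)^2-\xi^2 .$$

It is uniformly bounded, and uniformly Lipschitz in the weights on each box. Its mean is $\nu_{G'}=\|R_{G'}-R_G\|_I^2$, and its variance is at most $C_1\nu_{G'}$. Bernstein's inequality shows that the empirical mean satisfies

$$\mathbb P\big(\overline X_{G'}\le\nu_{G'}/2-\eta\big)\le e^{-c_1M\eta}\qquad(\eta>0).$$

Take a union bound over a $1/M$-net of the parameter space, which has $O(M^S)$ points. With probability at least $1-\delta$, we obtain

$$\overline X_{G'}\ge\nu_{G'}/2-C_2\log(M/\delta)/M\qquad\text{for all }G'\in\mathcal M .$$

Since $\overline X_{\widehat G}\le0$, it follows that $\nu_{\widehat G}\le2C_2\log(M/\delta)/M$. For $C$ large enough, this is at most $\rho^2$ whenever $M\ge C\log(M/\delta)$. Part 1 completes the proof. ∎

### Proof of Corollary 2

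Equal edge sets give equal clique complexes. Each edge length changes by at most $\vartheta^{-2}\|\widehat w-w\|_2$, and a shortest path has fewer than $N$ edges. The two path metrics therefore differ uniformly by at most $N\vartheta^{-2}\|\widehat w-w\|_2$. The triangle inequality for $d_{\rm GH}$ gives the bound. ∎
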